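# Linear Programming with Real Data in $O(mn^2+n^{44})$ Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho and Tunçel extended Tardos' theorem to real data, with an operation count that depends on condition measures of the coefficient matrix. Recent work has removed all such dependence. The best bound we know of, for $m$ equations and $n$ nonnegative variables, is $O(mn^2+n^{50})$ and is due to Li, Tang and Fang. We first give a new version of the recursive price search behind these results, lowering the exponent of its search tree from 36 to below 30. We then deduce a deterministic algorithm that solves every linear programming problem exactly in $O(mn^2+n^{44})$ arithmetic operations and comparisons. The bound holds in the real number model. We do not bound the bit sizes of intermediate numbers.

**Keywords:** linear programming, real number model, Tardos' theorem, Smale's ninth problem, boosting

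**AMS Subject Classification:** 90C05, 90C60, 68Q25

## 1 Introduction

For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, consider
$$(P):\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D):\ \max\{b^Ty: A^Ty\le c\}.$$
We ask how many operations suffice to solve this pair exactly. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers [2].

For integer data, Tardos [19] gave a bound polynomial in the size of $A$ alone. Vavasis and Ye [21] treated real data, with a bound polynomial in $n$ and $\log\bar\chi(A)$. Ho and Tunçel [9, Theorem 7.9] carried Tardos' own scheme over to real data. Their bound is polynomial in $n$, $\log(\Delta(A)/\delta(A))$ and $|\log\delta_\delta(A)|$. Here $\Delta$ and $\delta$ are the largest and smallest absolute values of nonzero subdeterminants, and $\delta_\delta$ is a further measure of $A$. Dadush, Huiberts, Natura and Végh [5] replaced $\bar\chi$ by its infimum $\bar\chi^*$ over column scalings. Dadush, Natura and Végh [6] reached $O(mn^{\omega+1+o(1)}\log(\bar\chi^*(A)+n))$ operations, where $\omega$ is the matrix multiplication exponent.

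All these measures are unbounded in fixed dimension. In 2026, OpenAI [15] obtained a bound polynomial in the dimensions alone. Li, Tang and Fang [12] evaluate that bound as $O((m+n)^{797})$ and improve it, in our notation, to $O(mn^2+n^{50})$.

Our main result, Theorem 6.2, is a deterministic algorithm that uses $O(mn^2+n^{44})$ operations for arbitrary real data. It thus removes the condition measures from the theorem of Ho and Tunçel, and it improves the second term in the bound of [12] by a factor $n^6$. Unlike [12], we prove nothing about bit sizes on rational input. Our constants are enormous, and [6] remains much faster when $\bar\chi^*(A)$ is moderate.

The architecture we use is that of [15] and [12]:

- Logarithms of column scalings are treated as prices.
- Prices are set by a recursive market, in which tuples of guesses place bets and invest in subcalls.
- Subdeterminants are calibrated by lattice reduction, following Frank and Tardos [7].

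From [12] we also take the passing of lists of order statistics between levels, pricing by quantization and network flow, and the division of the recursion into bands that share only pairwise information. We know [15], and the related work of Soleymani and Farina [18], only through the account in [12]. We claim no priority for any of these devices, and we prove the versions we need.

The improvement comes from the market of Section 5. Each bettor uses six guesses to bet and a seventh to supply a threshold, and it keeps its capital in accounts with and without a threshold. A single linear inequality between their gains (Proposition 5.3) then holds throughout the recursion. Combined with the reweighting argument of boosting [8], it gives a search tree with $O(\Lambda n^{29.9})$ nodes, compared with $O(\Lambda n^{36})$ in [12]. In both cases $\Lambda=n^{4+o(1)}$.

Section 2 deals with the magnitudes of subdeterminants, and Section 3 with a descent step for scalings. Section 4 computes prices. Section 5 contains the price search, and Section 6 the main result.

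## 2 Exponents of Subdeterminants

Throughout, $N$ exceeds a sufficiently large absolute constant, $\log$ has base 2, and norms are Euclidean. Put
$$\zeta:=1+N^{-3},\qquad k:=\lceil4N^2\log N\rceil .$$
The *exponent* of a real number $Y\neq0$ is $\log_\zeta|Y|$. We never compute logarithms of the data. A number $y$ is *held with denominator $F$* if we store $\zeta^{Fy}$. Numbers held with the same denominator are added, subtracted or compared in one operation. Multiplication by an integer $w$ takes $O(\log(|w|+2))$ operations.

The following counting fact is the basis of the calibration in [15] and [12].

**Proposition 2.1** *Let $e_1,\dots,e_k$ be exponents of nonzero ratios of subdeterminants of a matrix with at most $N$ rows and $N$ columns. Then $|\sum_i z_ie_i|\le kN^3$ for some nonzero $z\in\{0,\pm1\}^k$.*

**Proof.** Write the ratios as $P_i/Q_i$, and regard $P_i,Q_i$ as polynomials in the matrix entries. For $S\subseteq\{1,\dots,k\}$ let $R_S:=\prod_{i\in S}P_i\prod_{i\notin S}Q_i$. This polynomial has degree at most $k$ in each variable, and integer coefficients of absolute value at most $(N!)^k$. Sums of subfamilies of the $R_S$ therefore give at most
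$$\big(2^{k+1}(N!)^k+1\big)^{(k+1)^{N^2}}<2^{2^k}$$
different polynomials. Two such sums coincide, so the $R_S$ satisfy a nontrivial relation with coefficients in $\{0,\pm1\}$.

No $R_S$ vanishes at the given matrix. Hence the two terms of largest absolute value in the relation, say $R_S$ and $R_{S'}$, are within a factor $2^k\le\zeta^{kN^3}$. Let $z$ be the difference of the indicator vectors of $S$ and $S'$. □

**Proposition 2.2** *(Lenstra, Lenstra and Lovász [11], Babai [1]) Let a lattice of rank $d\le k$ in $\mathbb Q^{k+1}$ be given by a basis whose entries have a common denominator and $B$ bits. With $O(k^4B)$ operations and roundings on $O(kB)$-bit integers, one finds a basis $b_1,\dots,b_d$, with Gram–Schmidt vectors $b_i^*$, such that:*

*(a) $\|b_i\|\le2^{k/2}\|b_j^*\|$ for $i\le j$;*

*(b) $|c_i|\,\|b_i\|\le3^k\|\sum_jc_jb_j\|$ for all $c$ and $i$;*

*(c) for any point, the nearest-plane algorithm finds a lattice vector whose distance from the point is at most $2^{k/2}$ times the minimum. It uses $O(k^2)$ operations and $d$ roundings, and the results of the roundings are the coefficients of that vector.*

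We round by bisection. Let $\sigma\in\mathbb R^k$, with $\sigma_1=1$, be held with denominator 1. For $z\in\mathbb Z^k$ write $\langle z\rangle:=z^T\sigma$.

**Lemma 2.3** *Let $Z$ be an integer with $k\le Z\le2^{O(k)}$, and let $\epsilon\in\{0,1\}$. There are integers $F,Z^+\le2^{O(k)}$, depending only on $k$ and $Z$, and a decoder, set up in $O(k^{10})$ operations, with the following properties.*

*(i) It reads its input $y$ only through $O(k^2)$ tests "$y\ge c$?". Each $c$ is determined by the earlier answers and is held with denominator $F$.*

*(ii) Whatever the answers are, it uses $O(k^3)$ operations, and it aborts or returns $u\in\mathbb Z^k$ with $\|u\|\le Z^+$.*

*(iii) If $|y-\langle z^*\rangle|\le\epsilon$ for some $z^*\in\mathbb Z^k$ with $\|z^*\|\le Z$, then it returns $u$ with $|y-\langle u\rangle|\le\epsilon$.*

**Proof.** Let $Z':=2^kZ$, $U:=2^kZ'$ and $F:=4U^2$. We construct lattices $\mathbb Z^k=L_0\supseteq L_1\supseteq\cdots$, each with a basis of vectors of norm at most $U$, starting from the standard basis. Let $t_s$ be the largest $|\langle b\rangle|$ over the basis of $L_s$, with $t_s=0$ if $L_s=\{0\}$. We stop when $t_s\le\epsilon F$.

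Suppose $t_s>\epsilon F$. By Cramer's rule, a vector of $L_s$ of norm at most $U$ has coefficients at most $U^k$ in absolute value. Computing $F\langle b\rangle/t_s$ to $O(k^2)$ binary digits for each basis vector therefore gives a rational linear form $\lambda_s$ on $L_s$ such that
$$|\lambda_s(z)-F\langle z\rangle/t_s|\le1\quad\text{whenever }\|z\|\le U .$$
Apply Proposition 2.2 to $\{(z,\lambda_s(z)):z\in L_s\}$. Let $j$ be the last index with $\|b^*_j\|\le Z'$, or 0 if there is none. The first $j$ basis vectors, without their last coordinates, form the basis of $L_{s+1}$.

By (a), these vectors have norm at most $U$, and $t_{s+1}\le(U+1)t_s/F\le t_s/(2U)$. By the choice of $j$ and by (b),
$$z\in L_s,\ \ \|(z,\lambda_s(z))\|\le Z'\quad\Longrightarrow\quad z\in L_{s+1},\ \ |\langle z\rangle|\le k3^kZ't_{s+1}\le U^2t_{s+1}.\tag{1}$$

At most $3k$ of the $t_s$ are positive, by an argument of Goemans (see [16]). Otherwise, take basis vectors attaining $t_0,\dots,t_{3k}$. Their $U^{3k+1}$ combinations with coefficients in $\{0,\dots,U-1\}$ have distinct values $\langle\cdot\rangle$. But these combinations lie in a box with at most $((6k+2)U^2)^k\le U^{3k}$ integer points. Each lattice costs $O(k^9)$ operations, so the set-up costs $O(k^{10})$.

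The decoder starts with $u=0$. Under the hypothesis of (iii), it maintains
$$w^*:=z^*-u\in L_s,\qquad\|w^*\|\le Z',\qquad|\langle w^*\rangle|\le U^2t_s .$$
At stage $s$ it finds $g:=\lfloor F(y-\langle u\rangle)/t_s\rfloor$ by bisection over $|g|\le2FU^2$. Then $|\lambda_s(w^*)-g|\le3$, so $(w^*,\lambda_s(w^*))$ is within $2Z$ of $(-u,g)$. The nearest-plane algorithm finds $(w,\lambda_s(w))$ within $2^{k/2+1}Z$ of this point. The decoder replaces $u$ by $u+w$, and aborts if $\|u+w\|>Z'$. Under the hypothesis it does not abort, and (1), applied to $w^*-w$, restores the invariant.

For any answers, the integers sought in a stage are $2^{O(k)}$, by (b) and (c). So a stage takes $O(k)$ tests and $O(k^2)$ operations.

At the end, the invariant gives $|y-\langle u\rangle|\le\epsilon(U^2F+1)$. If $\epsilon=0$, we are done. If $\epsilon=1$, one more bisection over this range finds $\lfloor y-\langle u\rangle\rfloor$, which we add to $u_1$. □

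**Corollary 2.4** *For $Z$ as above, there is a list $y_1\le y_2\le\dots\le y_{2^\Lambda}$, with $\Lambda=O(k^2)$, that contains every $\langle z\rangle$ with $\|z\|\le Z$. Given an index, the corresponding entry can be computed, held with denominator $F$, in $O(k^3)$ operations.*

**Proof.** Take the decoder with $\epsilon=0$ and append the test "$y\ge\langle u\rangle$?". Index the list by the answer strings, padded to a common length and ordered lexicographically with "no" first.

Given a string, start with the interval $[-kZt_0,kZt_0]$. At each test, split the current interval at its point nearest to $c$. Keep the upper part for "yes" and the lower part for "no". The entry is the final left endpoint.

The entries are nondecreasing. For the answers produced by $y=\langle z\rangle$, the interval always contains $y$, and the last test makes $y$ its left endpoint. □

## 3 A Descent Step for Scalings

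A *price* is a vector $p\in\mathbb R^N$. A *target* is a triple $(h,\Gamma,a)$, with *side* $h\in\{\pm1\}$, a nonempty set $\Gamma\subseteq\{1,\dots,N\}$, and $a\in\mathbb R^\Gamma$. The *excess* of $i\in\Gamma$ at $p$ is $a_i-hp_i$. The *level* of the target at $p$ is its largest excess.

Let $V\subseteq\mathbb R^I$, where $I\subseteq\{1,\dots,N\}$, be the null space of a given matrix with at most $N$ rows. A *tableau* of $V$ is a matrix $T$ such that, for a partition $I=B\cup\bar B$,
$$V=\{x:x_B+Tx_{\bar B}=0\},\qquad V^\perp=\{s:s_{\bar B}-T^Ts_B=0\}.$$
A target with $\Gamma\subseteq I$ and side $1$ *fits* $T$ if every row $w$ of the first system satisfies
$$\Big|\sum_{i\in\Gamma}w_i\zeta^{a_i}\Big|\le\frac1{50N}\max_{i\in\Gamma}|w_i|\zeta^{a_i}.$$
For side $-1$, we use the rows of the second system.

The next step is a variant of the coordinate caps of [12]. It is also related to Chubanov's rescaling [3].

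**Proposition 3.1** *Let $p$ be held with denominator $2^{O(k)}$. In $O(N^7)$ operations we can compute a tableau $T$ of $V$ and a price $p^+\in p+\{0,\pm1\}^N$ such that every target fitting $T$ has a smaller level at $p^+$ than at $p$.*

**Proof.** Scale column $j$ by $\zeta^{p_j}$. Perform Gaussian elimination, pivoting in each nonzero row on its largest scaled entry. By Hadamard's inequality, the scaled determinant of the resulting basis is within a factor $N^{N/2}$ of the maximum. As in [10], now pivot while some entry $\tilde T_{ij}:=T_{ij}\zeta^{p_j-p_i}$ exceeds 2 in absolute value. Each such pivot more than doubles the scaled determinant, so there are $O(N\log N)$ of them.

The pivots are performed on the unscaled matrix. Scaled entries are only compared, which takes $O(k)$ operations each by raising them to the power of the denominator. By bisection, find a rational matrix $\hat T$ within $1/(50N^2)$ of $\tilde T$ in every entry.

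For each $i\in I$, minimize $\|x_B+\hat Tx_{\bar B}\|^2$ over $\{x\in[0,1]^I:x_i\ge\frac12\}$ to within $1/(128N)$. After $t$ steps, projected gradient descent has error $O(LR^2/t)$, where $L$ is a Lipschitz constant of the gradient and $R$ is the diameter [14]. Here $L=O(N^2)$ and $R^2\le N$, so $O(N^4)$ steps of cost $O(N^2)$ suffice. Put $p_i^+:=p_i+1$ if the point $x$ found has $\|x_B+\hat Tx_{\bar B}\|\le1/(8\sqrt N)$, and $p_i^+:=p_i-1$ otherwise. Coordinates outside $I$ are unchanged.

Let a target fit $T$. Let $g$ be proportional to $\zeta^{a_i-hp_i}$ on $\Gamma$ and zero elsewhere, with largest entry 1. Each entry of $g_B+\hat Tg_{\bar B}$ (if $h=1$), or of $g_{\bar B}-\hat T^Tg_B$ (if $h=-1$), is at most $3/(50N)$ in absolute value. So this vector has norm at most $1/(16\sqrt N)$.

Suppose $g_i\ge\frac12$. If $h=1$, then $g$ is feasible in the $i$th minimization, and hence $p_i^+=p_i+1$. If $h=-1$, then $p_i^+=p_i+1$ would give
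$$\tfrac14\le x^Tg=(x_B+\hat Tx_{\bar B})^Tg_B+x_{\bar B}^T(g_{\bar B}-\hat T^Tg_B)\le\tfrac18+\tfrac1{16},$$
which is false. In both cases the excess of $i$ falls by 1. Every other excess is at least 2 below the level and rises by at most 1. □

**Lemma 3.2** *Consider finitely many tableaux of $V$. Suppose the exponent of each nonzero entry is within 1 of some $\langle u\rangle$ with $\|u\|\le Z_1$. Let $g\ge0$ be a nonzero vector of $V$ (then put $h=1$) or of $V^\perp$ (then put $h=-1$), with support $\Gamma$. Then some target $(h,\Gamma,a)$ fits all these tableaux and has every difference $a_i-a_j$ of the form $\langle z\rangle$, with*
$$\|z\|\le Z_2:=2N(2Z_1+N^4+3).$$

**Proof.** Let $w$ be a row, for side $h$, of one of the tableaux, so that $w^Tg=0$. We may assume that the support of $w$ meets $\Gamma$. Let $i$ maximize $|w_ig_i|$. For $j\in\Gamma$ with $w_j\ne0$, let $\langle u_j\rangle$ approximate the exponent of $w_j$, and let $d_j\le0$ be the exponent of $w_jg_j/(w_ig_i)$. Impose
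$$\begin{aligned}
\big|a_j-a_i-\lfloor d_j\rfloor-\langle u_i-u_j\rangle\big|&\le3&&\text{if }d_j\ge-N^4,\\
a_j-a_i-\langle u_i-u_j\rangle&\le2-N^4&&\text{otherwise.}
\end{aligned}$$
Do this for all the rows. The exponents of the $g_j$ satisfy the resulting system of difference constraints. The system therefore has a shortest-path solution $a$, in which each $a_j$ is a sum of fewer than $N$ right-hand sides. Since $\sigma_1=1$, the differences have the stated form.

When $\zeta^a$ replaces $g$, each ratio $w_jg_j/(w_ig_i)$ changes by at most $\max\{\zeta^6-1,\zeta^{4-N^4}\}\le7N^{-3}$. The ratios summed to zero before. Their sum is now at most $7N^{-2}\le1/(50N)$ in absolute value. □

## 4 Balanced Prices

An *expert* $e$ consists of a side $h$ and seven *slots* $(i_l,\alpha_l)$, $l=0,\dots,6$, where $i_l\in\{1,\dots,N\}$ and $\alpha_l\in\mathbb R$. Coordinates may repeat. Write $u_l(p):=\alpha_l-hp_{i_l}$. An *account* is either a *threshold account* $(e,t)$, with $t\in\mathbb R$, or a *free account* $(e,*)$.

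At a price $p$, a threshold account has seven *options*. They are the slots $l=1,\dots,6$, with values $u_l(p)$, and abstention, with value $t$. Given $\xi\in[-1,1]^N$, slot $l$ pays $h\xi_{i_l}$ and abstention pays 0. Let $\mathrm{pay}(e,t)$ be the least payment among the options of largest value. Slot 0 plays no role here.

**Lemma 4.1** *Let $N^{7+o(1)}$ threshold accounts have capitals $W(e,t)>0$, with sum $W$, and let $M=N^{o(1)}$ be a positive integer. In $N^{8+o(1)}$ operations we can find a price $p$ such that*
$$\sum W(e,t)\,\mathrm{pay}(e,t)\le W/M\qquad\text{for all }\xi\in[-1,1]^N .$$
*Slot values, thresholds and prices are only added, subtracted and compared.*

**Proof.** Let $\delta:=1/(50M)$, and group the accounts by $(h,i_1,\dots,i_6)$. Within a group, consider each of the 21 differences among $t,\alpha_1,\dots,\alpha_6$. Cut the real line at $O(1/\delta)$ weighted quantiles of this difference, so that each open interval carries at most a $\delta$ fraction of the group's capital. Merge accounts that share a cut point or an open interval for each of the 21 differences, keeping one of them as representative.

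The best options are determined by comparing each difference with one number common to the group. Hence, at any price, the accounts whose best options differ from those of their representative have capital at most $21\delta W$.

There remain $E\le N^{6+o(1)}$ accounts. Replace each by copies of capital $\delta W/E$, discarding the remainder. This gives at most $E/\delta$ copies. The total payment has changed by at most $43\delta W\le W/M$.

It now suffices to find a price, and a best option for each copy, such that every coordinate is chosen by equally many copies of the two sides. The chosen payments then sum to zero.

We insert the copies one at a time and use shortest augmenting paths, as in unbalanced transportation problems [20]. Regard abstention as a coordinate 0, with $p_0=0$ and no balance condition. Draw an arc from $i$ to $j$ when a copy of side 1 can switch from $i$ to $j$, or a copy of side $-1$ can switch from $j$ to $i$. Its length is the resulting loss of value. This is nonnegative and has the form $\text{constant}+p_j-p_i$. Parallel arcs are kept in a heap ordered by the constant.

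A new copy takes a best option and may unbalance one coordinate by one unit. Since it can switch to abstention, a path in the required direction joins that coordinate and 0. Dijkstra's algorithm and the usual update of the potentials $p$ give a path of length zero and keep all lengths nonnegative. Switching along this path restores the balance. An insertion costs $O(N^2+N\log(E/\delta))$ operations. □

## 5 The Price Search

**Theorem 5.1** *Suppose we have a list $y_1\le\dots\le y_{2^\Lambda}$, with $\Lambda\ge1$, accessed by index, and a subroutine that maps a price $p$ to some $p^+\in p+\{0,\pm1\}^N$. There is a deterministic algorithm whose output $x\in\mathbb R^N$ satisfies $hx_i>0$ for all $i\in\Gamma$, for every target $(h,\Gamma,a)$ such that*

*(i) all differences $a_i-a_j$, $i,j\in\Gamma$, occur in the list, and*

*(ii) every call of the subroutine made by the algorithm lowers the level of the target.*

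*The algorithm traverses $O(\Lambda N^{29.9})$ nodes. On average, a node costs at most one call, $N^{2+o(1)}$ list accesses and $N^{8+o(1)}+\Lambda N^{2+o(1)}$ other operations. Prices, slot values and thresholds are formed from $1$ and the numbers $y_s/64$ by additions and subtractions, and are otherwise only compared.*

### 5.1 The Algorithm

The constants are
$$\eta=0.13,\qquad\beta=\tfrac{61}{87},\qquad\lambda=0.07,\qquad\kappa=10^{-5},\qquad r=2^{16}.$$
Note that $3\eta+\beta(1-\eta)=1$. Let $D$ be the least odd integer with $(3\beta)^{D/2}>N$, so that $D\le1.865\log N+2$. Put
$$d_0=\lceil100\log\log N\rceil,\quad Q=\lceil\log^2N\rceil,\quad M=Qr^{d_0},\quad\theta=\lceil(\log N)^{1/4}\rceil,\quad K=2^{4\theta^2}.$$
Then $M$ is polylogarithmic in $N$, $2^\theta$ exceeds any fixed power of $\log N$, and $K=N^{o(1)}$.

The recursion has three kinds of nodes. Those of depth $D$ are *leaves*. Other nodes whose depth is a multiple of $d_0$ are *heads*. The rest are *ordinary*. A head makes $Q$ *probes* and an ordinary node makes $r$. Each probe computes one price and calls one child.

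A node of depth $d$ knows the prices $p^1,\dots,p^d$ of the probes leading to it, and we put $p^0:=0$. The *block* of a head consists of the head and the ordinary nodes reached from it without passing another head. A block makes at most $M$ probes.

For each ordered pair of coordinates we keep a *table* of positive weights on $\{1,\dots,2^\Lambda\}$, initially all equal to 1. Every node $v$ returns 19 vectors in $\mathbb R^N$ and, for each pair, a function $\nu_v$ on the indices.

**Leaves.** A leaf calls the subroutine on the coordinatewise median of $p^1,\dots,p^D$. It returns 19 copies of the result, and $\nu_v\equiv1$.

**Opening accounts.** An ordinary node receives its accounts from its parent. A head opens new ones, as follows.

For each pair, it chooses indices $1=s_0\le\dots\le s_K=2^\Lambda$ so that each *gap* $\{s:s_j<s<s_{j+1}\}$ carries at most $1/K$ of the current weight. The *cells* of the pair are the points $y_{s_j}$ and the open intervals between consecutive points.

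The head then considers every side, every $(i_0,\dots,i_6)$, and every assignment of a cell of the pair $(i_l,i_{l'})$ to each difference $\alpha_l-\alpha_{l'}$, $l>l'$. If the assignment is realizable, it picks one expert $e$ realizing it. To do so, it takes $\alpha_0=0$, and then $\alpha_1,\dots,\alpha_6$ in turn as midpoints of their feasible ranges. These are bounded integer combinations of the numbers $y_s/64$.

For this expert it opens the accounts $(e,*)$ and $(e,u_0(p^j))$, $0\le j\le d$, each with capital 1. There are $N^{7+o(1)}$ accounts in all.

**A probe.**

1. Compute a price $p$ by Lemma 4.1, from the node's threshold accounts and their current capitals.
2. Call a child. If it is ordinary, each $(e,t)$ gives a $\kappa$ fraction of its capital to the child's account $(e,t)$. Each $(e,*)$ gives a $\kappa$ fraction to the child's $(e,*)$, and another $\kappa$ fraction to the child's $(e,u_0(p))$.
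3. Let $\xi_i$ be the average of $\operatorname{sign}(x_i-p_i)$ over the 19 vectors $x$ returned. Let $\mu'$ be the child's multiplier, defined below, if the child is ordinary. Otherwise let $\mu'\equiv0$.
4. Multiply the capitals held before Step 2 by
$$(1-\kappa)\big(1+\lambda\,\mathrm{pay}(e,t)\big)+\kappa\mu'(e,t)\qquad\text{for }(e,t),\tag{2}$$
$$1-2\kappa+\kappa\mu'(e,*)+\kappa\mu'(e,u_0(p))\qquad\text{for }(e,*).\tag{3}$$
5. Multiply each table by $1-2^{-\theta}+2^{-\theta}\nu_\tau$, where $\nu_\tau$ is the function returned by the child of this probe $\tau$.

The *multiplier* $\mu_v$ of an account at node $v$ is the product of its factors (2) or (3) over the probes of $v$. These formulas define $\mu_v$ for every conceivable account, whether or not it was opened. Note that $\mu_v(e,t)$ does not depend on slot 0.

**Returning.** After its $R$ probes, the node restores the tables to their state on entry. In each coordinate it sorts the $19R$ values received. Its $j$th output vector, for $1\le j\le19$, takes the value of rank $\lceil19R(0.15+0.035j)\rceil$.

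For a head, the *walls* of a pair $(i,i')$ are the numbers $\pm(p_i-p'_{i'})$, where $p,p'$ range over $p^0,\dots,p^d$ and the prices of its block. A gap is *marked* if its open interval $(y_{s_j},y_{s_{j+1}})$ contains a wall. An ordinary node marks nothing. The node returns
$$\nu_v(s):=\tfrac12\prod_\tau\big(1-2^{-\theta}+2^{-\theta}\nu_\tau(s)\big)+\tfrac12\sqrt K\,[\,s\text{ lies in a marked gap}\,],\tag{4}$$
where brackets denote an indicator.

**Main loop.** Call a head of depth 0 a total of $Q_0:=6720M\Lambda+1$ times, performing Step 5 after each call. Output the coordinatewise median of the first vectors of these calls.

### 5.2 Correctness

**Lemma 5.2**

*(a) At a head $v$, every opened account has $\ln\mu_v=O(\log N)$, and every conceivable account has $\ln\mu_v\le M$.*

*(b) Multiplying a table, as it was on entry to $v$, by $\nu_v$ does not increase its total weight. Hence Step 5 does not increase it either.*

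**Proof.** (a) In a probe, the total capital kept by the node grows by a factor at most $1+1/M$, by Lemma 4.1. The rest is multiplied in an ordinary child or lost. By induction over the block, the total capital of the head grows by a factor at most $(1+1/M)^M<3$. This bounds the multiplier of each opened account by $N^{7+o(1)}$. The same induction, applied to (2) and (3), gives $\mu_v\le(1+\lambda)^M$ for every account.

(b) By induction, the product in (4) does not increase the total. A pair has at most $2(M+D+1)^2\le\sqrt K$ walls, so its marked gaps carry at most $1/\sqrt K$ of the weight on entry. Thus each term of (4) contributes at most half of the original total. □

Fix a completed run and a target satisfying (i) and (ii). The *failure rate* $f_v(t)$ of a node is the maximum, over $i\in\Gamma$, of the fraction of its 19 vectors $x$ with $a_i-hx_i\ge t$. It is nonincreasing in $t$. Let $f_\tau$ be the failure rate of the child in probe $\tau$. The fractions $0.15+0.035j$ are symmetric about $\frac12$, so for either side
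$$f_v(t)>0\quad\Longrightarrow\quad\frac1R\sum_\tau f_\tau(t)\ge0.15+0.665f_v(t).\tag{5}$$

A triple $(\rho,j,t)$ is *admissible* at a node of depth $d$ if:

- $\rho$ is a probability vector on $\Gamma$, and $j\in\Gamma$;
- $t$ is the excess of $j$ at one of $p^0,\dots,p^d$;
- $\rho_i\ge N^{-1}3^{n_i}\beta^{d-n_i}$ for all $i\in\Gamma$, where $n_i$ counts the prices among $p^1,\dots,p^d$ at which the excess of $i$ exceeds $t$.

Let $\mathbb E_\rho$ denote expectation over an expert of side $h$ whose seven slots are $(i,a_i)$, with the coordinates $i$ drawn independently from $\rho$. For an ordinary node define
$$\mathcal A_v(\rho,t):=\mathbb E_\rho\ln\big(1+0.9\kappa\mu_v(e,t)\big),\qquad\mathcal F_v(\rho):=\mathbb E_\rho\ln\big(1+0.9\kappa\mu_v(e,*)\big).$$
For heads and leaves, both are defined to be zero.

For $i,i'\in\Gamma$, fix an index $s$ with $y_s=a_i-a_{i'}$. The pair is *hit* at $v$ if this index lies in a gap marked by $v$. Put $g_v(i,i'):=\log(1+2^{-\theta}\nu_v(s))$, and define
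$$\psi(g):=\log\big(1+2^{g/\theta-\theta}\big),\qquad\mathcal W_v(\rho,j):=840M\sum_{i,i'\in\Gamma}\rho_i\big(\rho_{i'}+[i'=j]\big)\,\psi\big(g_v(i,i')\big).$$
We call $\rho_i(\rho_{i'}+[i'=j])$ the *pair measure*. Its total mass is 2.

**Proposition 5.3** *For every node $v$ and every admissible triple,*
$$\mathcal A_v(\rho,t)+4\mathcal F_v(\rho)+\mathcal W_v(\rho,j)\ge290f_v(t).$$

The proof is by induction from the leaves upward. The main step concerns a single probe. Let
$$\ell:=\ln\frac1{1-\lambda},\qquad L:=\ln\frac{1+\lambda}{1-\lambda},\qquad P:=1-(1-\eta)^6,\qquad\gamma:=PL-\ell,\qquad\phi:=0.6\cdot3^{-7}.$$
Numerically, $\ell=0.072570\ldots$ and $PL=0.079422\ldots$. Hence
$$\gamma>0.00685,\qquad290\phi=0.07956\ldots>PL .\tag{6}$$

**Lemma 5.4** *Let $(\rho,j,t)$ be admissible at $v$, and suppose the child in probe $\tau$ satisfies Proposition 5.3. Let $m_\tau(e,t)$ and $m_\tau(e,*)$ be the factors (2) and (3). Then*
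$$X_\tau:=\mathbb E_\rho\ln m_\tau(e,t)+4\,\mathbb E_\rho\ln m_\tau(e,*)+\tfrac18\mathcal W_\tau(\rho,j)\ \ge\ \gamma f_\tau(t)-10^{-4}.$$

**Proof.** Write $G:=\ln(1+0.9\kappa\mu')\ge0$. Since $0.9(1+\lambda)<1$, and since a maximum is at least a convex combination,
$$\begin{aligned}
\ln m_\tau(e,t)&\ge\ln(1-\kappa)+\ln(1+\lambda\,\mathrm{pay}(e,t))+G(e,t),\\
\ln m_\tau(e,*)&\ge\ln(1-2\kappa)+0.6\,G(e,*)+0.4\,G(e,u_0(p)).
\end{aligned}$$
Therefore $X_\tau\ge B+C-10^{-4}$, where $B:=\mathbb E_\rho\ln(1+\lambda\,\mathrm{pay}(e,t))$ and
$$C:=\mathbb E_\rho G(e,t)+2.4\,\mathbb E_\rho G(e,*)+1.6\,\mathbb E_\rho G(e,u_0(p))+\tfrac18\mathcal W_\tau(\rho,j).$$
All four terms of $C$ are nonnegative.

Arrange $\Gamma$ along $[0,1]$ in order of decreasing excess at $p$, giving $i$ an interval of length $\rho_i$. Let $i(z)$ be the coordinate at position $z$, and let $t_z$ be its excess. Let $\rho'$ be the law of $i(z)$ when $z$ has density 3 on $[0,\eta]$ and density $\beta$ elsewhere.

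Then $\beta\rho\le\rho'\le3\rho$, and $\rho'_i=3\rho_i$ whenever the excess of $i$ exceeds $t_\eta$. So $\rho'$ satisfies the third admissibility condition at the child, for every threshold that is at least $\max\{t,t_\eta\}$. Also, for any real $t'$,
$$\mathbb E_\rho G(e,t')\ge3^{-6}\mathcal A_\tau(\rho',t'),\qquad2.4\,\mathbb E_\rho G(e,*)\ge4\phi\,\mathcal F_\tau(\rho').\tag{7}$$

*Case 1: $t_\eta\le t$.* The triple $(\rho',j,t)$ is admissible at the child, and $\mathcal W_\tau(\rho',j)\le9\mathcal W_\tau(\rho,j)$. Put $f:=f_\tau(t)$. By (7), the hypothesis on the child, and (6), we have $C\ge290\phi f\ge PLf$.

If a slot with coordinate $i$ is a best option, then $a_i-hp_i\ge t$. Every returned vector with $a_i-hx_i<t$ then has $h(x_i-p_i)>0$, so $h\xi_i\ge1-2f$. Hence $\mathrm{pay}\ge\min\{0,1-2f\}\ge-f$. By concavity, $B\ge-\ell f$. Thus $B+C\ge\gamma f$.

*Case 2: $t_\eta>t$.* For every $z\in[0,\eta]$, the triple $(\rho',i(z),t_z)$ is admissible at the child. Let a bar denote the average over these $z$, and put $f(z):=f_\tau(t_z)$.

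Slot 0 is independent of the other slots, and it supplies the threshold $t_z$ when its position is $z$. By (7),
$$1.6\,\mathbb E_\rho G(e,u_0(p))\ge1.6\,\eta\,3^{-6}\,\overline{\mathcal A_\tau(\rho',t_z)}\ge\phi\,\overline{\mathcal A_\tau(\rho',t_z)} .$$
For $z$ uniform on $[0,\eta]$, the law of $i(z)$ is at most $\rho/\eta$. Therefore
$$\overline{\mathcal W_\tau(\rho',i(z))}\le3(3+1/\eta)\,\mathcal W_\tau(\rho,j)\le\frac1{8\phi}\mathcal W_\tau(\rho,j).$$
Averaging the hypothesis on the child now gives $C\ge290\phi\bar f\ge PL\bar f$.

The least position $z$ among slots $1,\dots,6$ has density $6(1-z)^5$. If $z\le\eta$, all best options are slots of value $t_z$. As in Case 1, $\mathrm{pay}\ge1-2f(z)$, and so $\ln(1+\lambda\,\mathrm{pay})\ge-\ell+L(1-f(z))$ by concavity. If $z>\eta$, this logarithm is at least $-\ell$.

Both $6(1-z)^5$ and $1-f(z)$ are nonincreasing. Chebyshev's integral inequality gives
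$$B\ge-\ell+L\int_0^\eta6(1-z)^5(1-f(z))\,dz\ge-\ell+PL(1-\bar f).$$
Thus $B+C\ge\gamma\ge\gamma f_\tau(t)$. □

**Proof of Proposition 5.3.** At a leaf, $n_i\ge D/2$ would give $\rho_i\ge(3\beta)^{D/2}/N>1$. So every excess at the median of $p^1,\dots,p^D$ is at most $t$. By (ii), $f_v(t)=0$. The left side of the claim is always nonnegative, so we may now assume that $v$ is not a leaf and that $f_v(t)>0$.

From (4) and $(1-2^{-\theta})^R\ge\frac12$ we obtain, for each pair,
$$g_v\ge\max\Big\{\sum_\tau g_\tau,\ 2\theta^2[\text{hit}]\Big\}-2\theta .$$
The function $\psi$ is convex and increasing. It satisfies $\psi(g-2\theta)\ge\psi(g)/4$, $\psi(2\theta^2)\ge1$ and $\psi(0)\le2^{1-\theta}$. As the $g_\tau$ are nonnegative, convexity gives $\psi(\sum g_\tau)\ge\sum\psi(g_\tau)-R\psi(0)$. Hence
$$\psi(g_v)\ge\tfrac18\Big(\sum_\tau\psi(g_\tau)+[\text{hit}]-R\psi(0)\Big).$$
Let $\chi$ be the pair measure of the pairs hit at $v$. Since $MR\,2^{-\theta}=o(1)$,
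$$\mathcal W_v(\rho,j)\ge\tfrac18\sum_\tau\mathcal W_\tau(\rho,j)+105M\chi-1 .$$
Summing Lemma 5.4 over the probes and using (5), we find
$$\mathbb E_\rho\ln\mu_v(e,t)+4\,\mathbb E_\rho\ln\mu_v(e,*)+\mathcal W_v\ \ge\ R\gamma\big(0.15+0.665f_v(t)\big)-10^{-4}R+105M\chi-1.\tag{8}$$

Suppose $v$ is ordinary. Then $R\gamma>448.9$, $10^{-4}R<6.6$ and $5\ln\frac1{0.9\kappa}<58.1$. So (8) gives
$$\mathcal A_v+4\mathcal F_v+\mathcal W_v\ge67.3+298f_v(t)-6.6-1-58.1\ge290f_v(t).$$

Suppose $v$ is a head. In $\mu_v(e,t)$ we may take slot 0 to be $(j,a_j)$. Then $t=u_0(p')$ for some $p'$ among $p^0,\dots,p^d$.

The multiplier of such an account, and that of $(e,*)$, depends on the slot values only through comparisons of their differences with walls. If none of the 21 pairs $(i_l,i_{l'})$, $l>l'$, is hit, then each difference lies in a cell that is a point or contains no wall. The head opened an account with the same side, coordinates, cells and choice of $p'$ or $*$. That account has the same multiplier.

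For both kinds of account, a hit has probability at most $21\chi$. By Lemma 5.2(a), the first two terms of (8) sum to at most $O(\log N)+105M\chi$. Therefore
$$\mathcal W_v\ge(0.15\gamma-10^{-4})Q-O(\log N)\ge290 .\qquad\square$$

### 5.3 Proof of Theorem 5.1

Let $\rho$ be uniform on $\Gamma$, let $j$ minimize $a_j$, and let $t:=a_j$. This triple is admissible at depth 0. If a call $\tau$ of the main loop has $f_\tau(t)=0$, then each of its vectors satisfies $hx_i>a_i-t\ge0$ on $\Gamma$. It suffices to show that most calls are of this kind.

If $f_\tau(t)>0$, then $\mathcal W_\tau\ge290/19$ by Proposition 5.3. Since $\psi(g)\le\psi(0)+g$ for $g\ge0$, the integral of $g_\tau$ against the pair measure is then at least $1/(840M)$.

On the other hand, Lemma 5.2(b) shows that no weight exceeds $2^\Lambda$ at the end. Step 5 multiplies the weight of our fixed index by at least $(1-2^{-\theta})2^{g_\tau}$. So $\sum_\tau g_\tau\le\Lambda+2^{1-\theta}Q_0$ for every pair. The number of calls with $f_\tau(t)>0$ is therefore at most
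$$1680M\big(\Lambda+2^{1-\theta}Q_0\big)<Q_0/2 .$$

We now count operations. We have $r^D=O(N^{29.84})$ and $Q^{D/d_0+1}=O(N^{0.04})$. The number of nodes is $O(Q_0r^DQ^{D/d_0+1})=O(\Lambda N^{29.9})$.

At any node, each expert has at most $D+2$ accounts. So a probe costs $N^{8+o(1)}$ operations, by Lemma 4.1. A head makes $(K+1)N^2$ list accesses.

For each pair, $\nu_v$ is a step function with $O(K)$ steps per node in the subtree of $v$. Store each table in a balanced search tree on its breakpoints, with subtree sums and lazy multiplication. Multiplying an interval by a constant then takes time logarithmic in the number of breakpoints. Finding a quantile takes $O(\Lambda)$ operations. Each step of a function is processed at no more than $D+1$ levels. The tables thus cost $\Lambda N^{2+o(1)}$ operations per node on average. □

## 6 Tardos' Theorem without Condition Measures

### 6.1 Deciding Feasibility

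**Proposition 6.1** *Let the real matrix $[E\,|\,{-f}]$ have at most $N$ rows and $N$ columns. In $O(N^{44})$ operations we can find $x\ge0$ with $Ex=f$, or determine that none exists.*

**Proof.** We first show how to test feasibility when some columns of $E$ have been deleted. Let $V$ be the null space of what remains of $[E\,|\,{-f}]$.

We keep one vector $\sigma$ for all the tests, initially $(1,0,\dots,0)$. Set up the decoder of Lemma 2.3 with $Z=2kN^3$ and $\epsilon=1$, and let $Z_1$ be its bound $Z^+$. An exponent $y$ is *accepted* if this decoder returns $u$ with $|y-\langle u\rangle|\le1$.

Take the list of Corollary 2.4 for the number $Z_2$ of Lemma 3.2, and let $F$ be its denominator. Prices, slot values and thresholds are held with denominator $64F$, so the numbers $y_s/64$ are available.

Run the algorithm of Theorem 5.1 with this list and with the subroutine of Proposition 3.1. After each call, decode the exponents of the nonzero entries of the tableau. If one is rejected, put it in the next unused position of $\sigma$, rebuild the decoder and the list, and restart the run.

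There are fewer than $k$ rejections over all the tests. Indeed, tableau entries are ratios of subdeterminants of $[E\,|\,{-f}]$. Given $k$ rejected exponents, Proposition 2.1 supplies a relation among them. The last exponent occurring in it is within $kN^3$ of a $\{0,\pm1\}$-combination of earlier ones. As $\sigma_1=1$, it was within 1 of some $\langle z\rangle$ with $\|z\|\le2kN^3$ when it was decoded. So it would have been accepted.

Consider a run that finishes, with output $x$. By Farkas' lemma, there is a vector $g\ge0$ with positive last coordinate that lies in $V$ if the system is feasible, and in $V^\perp$ otherwise. Lemma 3.2 gives a target with the support of $g$ that fits every tableau of the run and has its differences in the list. By Proposition 3.1, every call lowered its level. By Theorem 5.1, the coordinate of $x$ belonging to the column $-f$ is positive exactly when the system is feasible.

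If the full system is feasible, go through the columns of $E$ and delete each one whose removal preserves feasibility. The remaining set is minimal and hence linearly independent. Gaussian elimination gives the solution.

There are at most $k+N$ runs. Each has $O(k^2N^{29.9})$ nodes and a set-up cost of $O(k^{10})$. Decoding and list accesses cost $N^{2+o(1)}k^3$ per node, so a node costs $N^{8+o(1)}$ on average. The total is $N^{43.9+o(1)}$. □

### 6.2 Main Result

**Theorem 6.2** *There is a deterministic algorithm in the real number model that, given any $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, uses $O(mn^2+n^{44})$ arithmetic operations and comparisons and returns one of the following:*

*(i) optimal solutions of $(P)$ and $(D)$;*

*(ii) a vector $y$ with $A^Ty\le0$ and $b^Ty=1$, showing that $(P)$ is infeasible;*

*(iii) a feasible solution of $(P)$ and a vector $d\ge0$ with $Ad=0$ and $c^Td=-1$, showing that $(P)$ is unbounded.*

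**Proof.** In $O(mn^2+n^3)$ operations, Gaussian elimination either shows that $Ax=b$ is inconsistent, which gives (ii), or removes the redundant rows. So assume $m\le n$.

By duality, (i) amounts to the system
$$Ax=b,\qquad A^Ty+s=c,\qquad c^Tx=b^Ty,\qquad x,s\ge0 .$$
If this system has no solution, then (ii) or (iii) holds. After splitting $y$ into two nonnegative vectors, each of these systems has the form in Proposition 6.1, with at most $4n+1$ rows and columns. Apply that proposition to each of them, with $N$ the larger of $4n+1$ and the absolute constant of Section 2. □

### 6.3 Overall Complexity Bounds

The table lists the exponents of $n$ in the four factors of the bound, up to $o(1)$.

| Factor | Li, Tang and Fang [12] | This paper |
|---|---|---|
| Number of searches | 2 | 2 |
| Length $\Lambda$ | 4 | 4 |
| Nodes per search, divided by $\Lambda$ | 36 | 29.9 |
| Operations per node | 8 | 8 |

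The whole saving is in the number of nodes, which does not depend on how operations on small integers are charged. Whether the exponent 44 can be attained together with polynomial bit sizes on rational input is not settled here.

## References

[1] L. Babai, On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6 (1986) 1–13.

[2] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation.* Springer, 1998.

[3] S. Chubanov, A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming* 153 (2015) 687–713.

[4] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42 (1995) 488–499. (With [13], the source of the reweighting idea used for the tables in Section 5.)

[5] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. STOC 2020; arXiv:1912.06252.

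[6] D. Dadush, B. Natura and L. A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. FOCS 2020; arXiv:2009.04942.

[7] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7 (1987) 49–65.

[8] Y. Freund and R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55 (1997) 119–139.

[9] J. C. K. Ho and L. Tunçel, Reconciliation of various complexity and condition measures for linear programming problems and a generalization of Tardos' theorem. CORR 2000–33, University of Waterloo, revised 2001.

[10] D. E. Knuth, Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra* 17 (1985) 1–4.

[11] A. K. Lenstra, H. W. Lenstra and L. Lovász, Factoring polynomials with rational coefficients. *Math. Ann.* 261 (1982) 515–534.

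[12] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[13] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2 (1988) 285–318.

[14] Yu. Nesterov, Gradient methods for minimizing composite functions. *Mathematical Programming* 140 (2013) 125–161.

[15] OpenAI, preprint resolving the ninth problem of [17], 2026; cited after [12].

[16] T. Radzik, Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Kluwer, 1998.

[17] S. Smale, Mathematical problems for the next century. *Math. Intelligencer* 20 (1998) 7–15.

[18] Soleymani and Farina, work on recursive search for max-norm contractions, 2026; cited after [12].

[19] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research* 34 (1986) 250–256.

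[20] T. Tokuyama and J. Nakano, Efficient algorithms for the Hitchcock transportation problem. *SIAM J. Comput.* 24 (1995) 563–578.

[21] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming* 74 (1996) 79–120.
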